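# An $O(\log k\log\log k)$-competitive algorithm for the $k$-server problem on ultrametrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized on-line algorithm for the $k$-server problem whose competitive ratio against an oblivious adversary is $O(\log k\log\log k)$ on every finite ultrametric, and hence on every hierarchically well-separated tree. The ratio does not depend on the size, degree, or depth of the tree. The best previous bound was $O(\log^2k)$, and $\Omega(\log k)$ is necessary. The algorithm assigns a random price to each point, once, and then always occupies the configuration that minimizes work function plus price.

On an arbitrary weighted tree of depth $D\le\log k$, the same algorithm has ratio $O(\log k\log(D+1))$.

## 1 Introduction

In the $k$-server problem of Manasse, McGeoch, and Sleator [MMS90], an algorithm controls $k$ servers in a metric space of $n$ points. Points are requested one at a time, and a server must reach each request before the next one is revealed. The cost is the total distance the servers travel. A randomized algorithm $A$ has *competitive ratio* $\rho$ against an oblivious adversary if, for every request sequence $\sigma$,

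$$\mathbf E[c_A(\sigma)]\le\rho\cdot c_{OPT}(\sigma)+\mathit{const}.$$

Here $c_{OPT}$ is the optimal off-line cost. Throughout, $\mathit{const}$ denotes a quantity that does not depend on $\sigma$. We assume that $k\ge2$ and that all spaces are finite.

No deterministic algorithm has ratio below $k$ when $n>k$ [MMS90]. Koutsoupias and Papadimitriou [KP95] prove that the Work Function Algorithm has ratio at most $2k-1$, and a recent preprint lowers this to $k$ [CKZ26]. With randomization, $O(\log k)$ is achievable on uniform spaces [FKL+91] and on weighted stars [BBN12].

Bartal, Blum, Burch, and Tomkins [BBBT97] obtain a polylogarithmic ratio on every space of $k+O(1)$ points, as a consequence of their algorithm for metrical task systems. They close by asking whether their ideas extend to the full $k$-server problem. Later progress came by other means. Bansal, Buchbinder, Mądry, and Naor [BBMN15] achieve a ratio polylogarithmic in $k$ and $n$. Bubeck, Cohen, Lee, Lee, and Mądry [BCL+18] achieve $O(\log^2k\log n)$, and a recent preprint [Ope26] achieves $O(\log^2k)$ on every space.

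Bubeck, Coester, and Rabani [BCR23] prove two lower bounds. Every space with more than $k$ points requires ratio $\Omega(\log k)$, and some spaces require $\Omega(\log^2k)$. The second bound refutes the old conjecture that the ratio is always $\Theta(\log k)$. It leaves the conjecture open on the class of spaces for which most of the algorithms above were first designed.

### 1.1 Ultrametrics

**Definition 1** *A metric $d$ is an ultrametric if $d(x,z)\le\max\{d(x,y),d(y,z)\}$ for all points $x,y,z$.*

Up to a constant factor in the distances, ultrametrics are the same as Bartal's hierarchically well-separated trees (HST's) with separation at least two [Bar96].

For $n=k+1$, the ratio on an ultrametric is $O(\log k)$ [BCLL19]. For general $n$, the best bounds we know of are those of [BCL+18]: $O(\log^2k)$ on every HST, and $O(D\log k)$ on an HST of depth $D$. Ultrametrics were therefore not known to be any easier than the worst metric spaces. We show that they are nearly as easy as uniform spaces.

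**Theorem 1** *On every ultrametric there is a randomized $k$-server algorithm with competitive ratio $O(\log k\log\log k)$.*

Our second result makes no assumption on edge lengths. The *depth* of a rooted tree is the largest number of edges on a path from the root.

**Theorem 2** *On every weighted tree of depth $D\ge1$ there is a randomized $k$-server algorithm with competitive ratio*

$$O\big((D+\log k)\cdot\log(1+\min\{D,\log k\})\big).$$

Section 2 recalls the facts about work functions that we need and explains the approach. Section 3 gives the strategy, bounds its movement on any small set of edges, and proves Theorem 2. Section 4 shows that on an ultrametric only $O(\log k)$ edges per request matter, which proves Theorem 1. Sections 5 and 6 treat other spaces and implementation.

## 2 Definitions, preliminaries, and intuition

A *configuration* is a multiset of $k$ points. We write $X-x+r$ for the result of replacing one copy of $x$ in $X$ by $r$. Fix an initial configuration $X_0$ and a request sequence $\sigma=r_1,\dots,r_m$, and abbreviate $c_{OPT}(\sigma)$ to $OPT$.

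The *work function* $w_t(X)$ is the least cost of starting from $X_0$, serving the first $t$ requests, and ending in $X$. So $w_0(X)$ is the cost of a cheapest matching between $X_0$ and $X$, and $OPT=\min_Xw_m(X)$. The standard recurrence is

$$w_t(X)=\min_{x\in X}\{w_{t-1}(X-x+r_t)+d(x,r_t)\}.\tag{1}$$

We always have $w_t(X)\ge w_{t-1}(X)$, with equality when $r_t\in X$. The *extended cost* of request $t$ is

$$e_t=\max_X\{w_t(X)-w_{t-1}(X)\}.$$

Our main theorems use only the following outside result. Its first part is the single-exchange case of the Quasiconvexity Lemma. Its second part is the inequality from which the ratio $2k-1$ is derived.

**Theorem 3 ([KP95])** *In every metric space the following hold.*

1. *For every $t$, all configurations $A,B$, and every $r\in B$, there is an $a\in A$ with*
$$w_t(A)+w_t(B)\ge w_t(A-a+r)+w_t(B-r+a).$$
2. $\sum_te_t\le2k\cdot OPT+\mathit{const}$.

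### 2.1 Random prices

The strategies of [BBBT97] are *$w$-based*: the distribution of the on-line state is determined by the current work function. They compete against an average of work function values rather than against the minimum. We keep both features. The space of configurations, however, is huge and is not itself an HST, so we cannot build the distribution by recursion on it.

Instead we give each point a random price, and follow the configuration that minimizes work function plus total price. Quasiconvexity makes this minimizer move one server at a time, straight to the request. The derivative of the minimum value with respect to a subtree's price counts the servers in that subtree. Integration by parts then bounds the expected flow into the subtree in terms of the growth of the minimum value, and this growth totals $O(OPT)$.

Following a perturbed leader is a classical idea in on-line learning [KV05], where it has also been analyzed by differentiating a smoothed minimum [ALST14]. Sellke [Sel20] chases convex bodies by averaging the minimizers of a linearly perturbed work function. Our strategy applies these ideas to the $k$-server work function.

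### 2.2 Two difficulties

The first difficulty is that price differences may not exceed distances, or the minimizer could ignore a request. Prices therefore have bounded range. Near the top of this range their density must either stop abruptly or fall steeply, and both are costly in the integration by parts. We make the density steep only on rare events, and we use the extended cost on those events. In this way the factor $2k$ of Theorem 3 enters our ratio only through its logarithm.

The second difficulty is that we pay separately for each edge above the request, and the tree may be very deep. As in [BBBT97], a child that is larger than all its siblings together needs special treatment. Here the size of a child is its expected number of servers, which changes over time. Fortunately the sizes are needed only in the analysis, so the prices never have to change.

## 3 Pricing a tree

### 3.1 Strategy

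In this section the metric space is any set of nodes of a rooted tree, with path-length distances. For a non-root node $v$, let $p(v)$ be its parent and let $\lambda_v>0$ be the length of the edge to $p(v)$. Let $n_v(X)$ be the number of servers of $X$ in the subtree of $v$. Set

$$H=2\ln(2k),$$

and note that $1\le H\le2k-1$.

**Strategy 1** *The strategy has a parameter $b\in[1,H]$. Let $\Lambda=\ln(1+H/b)$. Independently for each non-root node $v$, draw $y_v$ from the exponential distribution with mean one, conditioned on $y_v\le H$. Put*

$$\xi_v=\frac{\ln(1+y_v/b)}{\Lambda}\in[0,1].$$

*The price $\theta(x)$ of a point $x$ is the sum of $\lambda_v\xi_v$ over the non-root nodes $v$ whose subtree contains $x$. The price of a configuration is*

$$\theta(X)=\sum_{x\in X}\theta(x)=\sum_v\lambda_v\xi_v\,n_v(X).$$

*After request $t$, occupy the configuration $X_t$ that minimizes $w_t(X)+\theta(X)$.*

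Two distinct configurations differ in $n_v$ for some non-root $v$. They can therefore tie only when the vector $\xi$ lies in a hyperplane. So with probability one the minimizer is unique for every $t$, and we assume this whenever we refer to $X_t$.

Only the edges between $x$ and $x'$ contribute to $\theta(x)-\theta(x')$. It follows that

$$|\theta(x)-\theta(x')|\le d(x,x')\qquad\text{and}\qquad|\theta(X)-\theta(X_0)|\le w_0(X).\tag{2}$$

In particular, the minimizer at time zero is the initial configuration.

**Lemma 1** *Strategy 1 serves every request and moves at most one server to do so. That is, $X_t=X_{t-1}-x+r_t$ for some $x\in X_{t-1}$.*

*Proof.* Write $r=r_t$ and $u=w_{t-1}+\theta$. Let $B$ be any configuration that minimizes $u$ among those containing $r$. For an arbitrary $X$, take the $x$ attaining the minimum in (1). By (2),

$$w_t(X)+\theta(X)=w_{t-1}(X-x+r)+d(x,r)+\theta(X)\ge u(X-x+r)\ge u(B).$$

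Since $r\in B$, we have $u(B)=w_t(B)+\theta(B)$. So every such $B$ equals $X_t$.

Now let $A=X_{t-1}$, which minimizes $u$ over all configurations. Exchanging points between two configurations preserves the sum of their prices. Theorem 3 therefore gives an $a\in A$ with

$$u(A)+u(B)\ge u(A-a+r)+u(B-r+a)\ge u(A-a+r)+u(A).$$

Thus $A-a+r$ also minimizes $u$ among the configurations containing $r$, and it equals $X_t$. ∎

### 3.2 Performance

For every $\xi$ in the unit cube, define

$$F_t(\xi)=\min_X\{w_t(X)+\theta(X)\}\qquad\text{and}\qquad g_t(\xi)=F_t(\xi)-F_{t-1}(\xi).$$

The strategy will compete against the increments $g_t$.

**Lemma 2** *For every $\xi$ in the unit cube, $0\le g_t\le e_t$ and $\sum_tg_t\le2\,OPT$.*

*Proof.* The first claim holds because $w_{t-1}\le w_t\le w_{t-1}+e_t$. For the second, let $X^*$ minimize $w_m$. By (2), $F_0=\theta(X_0)$ and

$$F_m\le w_m(X^*)+\theta(X^*)\le w_m(X^*)+w_0(X^*)+\theta(X_0)\le2\,OPT+F_0.$$

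The sum of the $g_t$ is $F_m-F_0$. ∎

Let $P_t$ be the set of non-root nodes whose subtree contains $r_t$. By Lemma 1, step $t$ increases $n_v$ by zero or one when $v\in P_t$, and does not increase $n_v$ otherwise. For $v\in P_t$, let

$$\delta_v(t)=\mathbf E[n_v(X_t)-n_v(X_{t-1})].$$

This is the probability that a server enters the subtree of $v$ at step $t$.

**Lemma 3** *For $v\in P_t$,*

$$\lambda_v\delta_v(t)\le\Lambda\,\mathbf E[(b-1+y_v)\,g_t]+\frac{\Lambda e_t}{k}.$$

*Proof.* The function $F_t$ is a minimum of finitely many affine functions of $\xi$. It is therefore Lipschitz, and wherever the minimizer is unique, $\partial F_t/\partial\xi_v=\lambda_vn_v(X_t)$. Hence

$$\lambda_v\delta_v(t)=\mathbf E\left[\frac{\partial g_t}{\partial\xi_v}\right].\tag{3}$$

We have $y_v=b(e^{\Lambda\xi_v}-1)$, so $dy_v/d\xi_v=\Lambda(b+y_v)$. The density of $\xi_v$ on $[0,1]$ is thus

$$f(\xi_v)=\frac{\Lambda(b+y_v)e^{-y_v}}{1-e^{-H}}.$$

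Differentiating gives

$$-f'(\xi_v)=\Lambda(b-1+y_v)f(\xi_v).$$

Since $e^H=4k^2$ and $b\le H\le2k-1$, we also have

$$f(1)=\frac{\Lambda(b+H)}{4k^2-1}\le\frac{2\Lambda}{2k+1}\le\frac\Lambda k.$$

Fix all coordinates other than $\xi_v$, and regard $g_t$ as a function of $\xi_v$ alone. Integration by parts yields

$$\int_0^1fg_t'\,d\xi_v=f(1)g_t(1)-f(0)g_t(0)+\int_0^1\Lambda(b-1+y_v)\,g_t\,f\,d\xi_v.$$

By Lemma 2, the first term on the right is at most $\Lambda e_t/k$, and the second is not positive. Averaging over the other coordinates and applying (3) completes the proof. ∎

The variables $y_v$ have mean at most one, but the adversary may arrange for $g_t$ to be large exactly when they are large. The next lemma shows that this costs one term of order $\log k$ for a whole set of edges, rather than one for each edge.

**Lemma 4** *For each $t$, let $S_t\subseteq P_t$ be a set of at most $s$ nodes. These sets may depend on the request sequence but not on the random choices. Then*

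$$\sum_t\sum_{v\in S_t}\lambda_v\delta_v(t)\le\Lambda(5sb+2H)\,OPT+\mathit{const}.$$

*Proof.* Fix $t$. Let $Y=\sum_{v\in S_t}y_v$ and $a=2\ln(2^sk)$. Each $y_v$ satisfies

$$\mathbf E[e^{y_v/2}]=\frac{2(1-e^{-H/2})}{1-e^{-H}}\le2.$$

Using $\max\{x,0\}\le e^{x/2}$ and independence, we get

$$\mathbf E[\max\{Y-a,0\}]\le2^se^{-a/2}=\frac1k.$$

Since $0\le g_t\le e_t$, we have $Yg_t\le ag_t+e_t\max\{Y-a,0\}$. Therefore

$$\mathbf E[Yg_t]\le a\,\mathbf E[g_t]+\frac{e_t}k.$$

Summing Lemma 3 over $S_t$ now gives

$$\sum_{v\in S_t}\lambda_v\delta_v(t)\le\Lambda\big(s(b-1)+a\big)\mathbf E[g_t]+\frac{\Lambda(s+1)}k\,e_t.$$

Sum over $t$, using Lemma 2 for the first term and Theorem 3 for the second. The resulting coefficient of $OPT$ is

$$\Lambda\big(2s(b-1)+2a+2(s+1)\big)=\Lambda\big(2sb+4s\ln2+4\ln k+2\big).$$

This is at most $\Lambda(5sb+2H)$, because $4\ln2\le3\le3b$ and $4\ln k+2\le2H$. ∎

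### 3.3 Trees of small depth

*Proof of Theorem 2.* The expected distance that servers travel away from the root is $\sum_t\sum_{v\in P_t}\lambda_v\delta_v(t)$. The distance they travel toward the root exceeds this by at most the sum of their initial distances from the root.

Apply Lemma 4 with $S_t=P_t$, $s=D$, and $b=\max\{1,H/D\}$. Then $\Lambda=\ln(1+\min\{D,H\})$ and $Db\le D+H$. The competitive ratio is at most

$$14(D+H)\ln(1+\min\{D,H\}).\qquad∎$$

## 4 Removing the depth

Call a tree *standard* if all its leaves are at level zero, the parent of a level-$i$ node is at level $i+1$, and the edge above a level-$i$ node has length $2^i$. The points of the metric space are the leaves. Nodes with a single child are allowed.

On a standard tree we run Strategy 1 with $b=1$. Only the analysis changes.

### 4.1 Potential

Let $z_v(t)=\mathbf E[n_v(X_t)]$. These numbers are determined by the request sequence. At step $t$, the value $z_v$ increases by $\delta_v(t)$ if $v\in P_t$, and it does not increase otherwise. At the root, $z_v=k$ always, and we set $\delta_v(t)=0$.

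Call a node $v\in P_t$ *light* at step $t$ if $z_v(t-1)\le z_{p(v)}(t-1)/2$, and *heavy* otherwise. A move into a heavy node from one of its siblings makes the expected counts more concentrated. We pay for such moves with a potential that measures how spread out the counts are. It is a variant of the weighted depth potential of [BCL+18].

For an internal node $p$, let $\mu_p$ be the common length of the edges to its children. Define

$$\phi_p(t)=z_p(t)-\max_{u\text{ child of }p}z_u(t),\qquad\Phi_t=\sum_p\mu_p\phi_p(t).$$

The potential is nonnegative, and $\Phi_0$ does not depend on the requests.

**Lemma 5** *Let $c_t$ be the expected cost of step $t$. Then*

$$c_t+4(\Phi_t-\Phi_{t-1})\le8\sum_{v\in P_t\text{ light}}\lambda_v\delta_v(t).$$

*Proof.* We drop the argument $t$ from $\delta_v$. For $v\in P_t$, a server that enters the subtree of $p(v)$ also enters that of $v$, since it is headed for $r_t$. So $\delta_v-\delta_{p(v)}$ is the probability that $v$ is the highest node entered. In that event the server travels less than $4\lambda_v$. Thus

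$$c_t\le4\sum_{v\in P_t}\lambda_v(\delta_v-\delta_{p(v)}).\tag{4}$$

Now consider the potential. The quantity $\phi_p$ is the minimum, over the children $u$ of $p$, of the sum of the $z$ values of the other children. It is therefore a nondecreasing function of each child's $z$ value. If the subtree of $p$ does not contain $r_t$, none of these values increases, so $\phi_p$ does not increase.

Every other internal node is $p=p(v)$ for exactly one $v\in P_t$, and it has $\mu_p=\lambda_v$. There are two cases.

**Case 1** The node $v$ is heavy. It has the largest $z$ value among the children of $p$ before the step. Its value does not fall and the others do not rise, so it is still the largest afterward. Hence $\phi_p$ changes by exactly $\delta_p-\delta_v$, which cancels the term of $v$ in (4).

**Case 2** The node $v$ is light. The value $z_p$ rises by $\delta_p$. The siblings of $v$ lose $\delta_v-\delta_p$ in total and none of them gains, so the maximum falls by at most this amount. Hence $\phi_p$ rises by at most $\delta_v$. Together with the term of $v$ in (4), the contribution is at most $8\lambda_v\delta_v$. ∎

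### 4.2 Performance

**Lemma 6** *On a standard tree, Strategy 1 with $b=1$ has competitive ratio at most $384\,H\ln(1+H)$.*

*Proof.* Fix $t$, and follow the path from the root down to $r_t$. Along it, $z_v(t-1)$ starts at $k$, never increases, and drops by a factor of at least two at each light node. So at most $\lg k+1$ light nodes have $z_v(t-1)\ge1/2$. Put these nodes in $S_t$.

The nodes of $P_t$ with $z_v(t-1)<1/2$ form a final segment of the path. If this segment is not empty, add its highest node $u$ to $S_t$. The request is always served, so $z_u(t)\ge1$ and $\delta_u(t)>1/2$. Since edge lengths halve at each level and every $\delta_v(t)$ is at most one, the sum of $\lambda_v\delta_v(t)$ over the segment is at most

$$2\lambda_u\le4\lambda_u\delta_u(t).$$

Lemma 5 now gives

$$c_t+4(\Phi_t-\Phi_{t-1})\le32\sum_{v\in S_t}\lambda_v\delta_v(t).$$

The set $S_t$ is defined from expectations, so it does not depend on the random choices. Its size is at most $\lg k+2\le2H$. Sum over $t$ and apply Lemma 4 with $s=2H$ and $b=1$. Since $\Phi_m\ge0$,

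$$\sum_tc_t\le32\cdot12H\ln(1+H)\cdot OPT+4\Phi_0+\mathit{const}.\qquad∎$$

*Proof of Theorem 1.* Scale the ultrametric so that its smallest nonzero distance is two. For each $i\ge0$, the relation $d(x,x')\le2^i$ is an equivalence relation. Take its classes as the level-$i$ nodes of a standard tree, ordered by inclusion, and stop when a single class remains. The leaves are the points of the space.

If two distinct points have their lowest common ancestor at level $j$, then $2^{j-1}<d(x,x')\le2^j$. Their distance in the tree is $2^{j+1}-2$, which lies between $d(x,x')$ and $4d(x,x')$. So running the strategy on the tree loses at most a factor of four over Lemma 6. As $H=2\ln(2k)$, the ratio is $O(\log k\log\log k)$. ∎

## 5 Results for specific metric spaces

Following [Bar96], say that a metric $d$ is *$\alpha$-approximated by ultrametrics* if there is a finitely supported distribution over ultrametrics $d'$ on the same points such that $d'\ge d$ always and $\mathbf E[d'(x,x')]\le\alpha\,d(x,x')$ for every pair.

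**Corollary 7** *A metric that is $\alpha$-approximated by ultrametrics has a randomized $k$-server algorithm with competitive ratio $O(\alpha\log k\log\log k)$.*

*Proof.* Draw $d'$ and apply Theorem 1 to it. The algorithm's cost in $d$ is at most its cost in $d'$. An optimal schedule for $d$ has expected cost at most $\alpha\cdot OPT$ in $d'$. ∎

This improves on the general $O(\log^2k)$ bound whenever $\alpha=o(\log k/\log\log k)$. For example, an unweighted planar graph of diameter $\Delta\ge2$ has $\alpha=O(\log\Delta)$ [KRS01]. When $\Delta$ is polylogarithmic in $k$, we get a ratio of $O(\log k\,(\log\log k)^2)$, however many vertices the graph has.

Every metric has $\alpha=O(\log n)$ [FRT04]. The resulting ratio $O(\log n\log k\log\log k)$ improves on the $O(\log n\log^2k)$ of [BCL+18], though not on [Ope26].

## 6 Side notes

Strategy 1 does not have to search over all configurations. By Lemma 1 it has at most $k$ candidates, and it serves $r_t$ from the point $x\in X_{t-1}$ that minimizes

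$$w_t(X_{t-1}-x+r_t)-\theta(x).$$

The Work Function Algorithm minimizes $w_t(X_{t-1}-x+r_t)+d(x,r_t)$. The only difference between the two is that a fixed random price replaces the distance to the request.

Each work function value is an off-line optimum, which can be found by a minimum cost flow computation [CKPV91]. Prices are needed only for initial and requested points, so they can be drawn as those points appear. No fractional solution is maintained or rounded.

On a weighted star, Theorem 2 gives the optimal ratio $O(\log k)$. That bound is due to [BBN12]. Section 3 provides a short proof of it with a $w$-based algorithm.

## 7 Conclusions

On every ultrametric with more than $k$ points, the randomized competitive ratio of the $k$-server problem lies between $\Omega(\log k)$ and $O(\log k\log\log k)$. The $\Omega(\log^2k)$ behavior found in [BCR23] therefore cannot occur on HST's, and the $w$-based approach of [BBBT97] does extend to $k$ servers on these spaces.

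We have not proved the conjectured bound of $O(\log k)$. The remaining factor is $\Lambda$. It appears because one price distribution divides its bounded range among the $\Theta(\log\log k)$ possible orders of magnitude of $y_v$. Can it be removed by letting the prices adapt to the requests? And can prices that change over time give a ratio of $o(\log^2k)$ on the line?
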